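# The Limits of Active Subspace: Worst-Case Lower Bounds for Rank-One Robust PCA with Finite-Precision Thin Products

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust PCA, Nuclear Norm Regularization, Active Subspace, Communication Complexity, Lower Bounds.

## Abstract

The active subspace algorithm of Liu and Yan treats convex robust PCA (RPCA) on an $n\times n$ matrix with $O(n^2r)$ operations per iteration, where $r$ bounds the rank of the solution. We ask whether this saving can extend to the whole computation. We consider all randomized algorithms that access the data through arbitrary entrywise operations and matrix–vector products with $w$-bit terms. At the standard weight $\lambda=1/\sqrt n$ and for infinitely many $n$, we prove that $\Theta(n/w)$ products are necessary and sufficient in the worst case to find the solution within relative error $1/2$, when the data have entries $0,\pm1$ and the solution is unique and of rank one. For polylogarithmic $w$, we also prove that $n/\mathrm{polylog}\,n$ products are needed to reach relative objective error $1/(n\,\mathrm{polylog}\,n)$, even when all solutions have rank at most one. The bounds use no complexity assumption. They concern this class of algorithms and worst-case data.

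## 1 Introduction

RPCA (Candès et al., 2011) extracts a low-rank component from a matrix $D\in\mathbb R^{n\times n}$ by solving

$$\min_X\ f(X)=\|X\|_*+\lambda\|D-X\|_1,\qquad \lambda=1/\sqrt n. \tag{1}$$

The augmented Lagrange multiplier (ALM) method (Lin et al., 2010) thresholds singular values in every iteration, at a cost of $O(n^3)$. Liu & Yan (2012) avoid this cost by writing $X=QJ$, where $Q$ has $r$ orthonormal columns. An iteration of their *active subspace* algorithm consists of entrywise updates, two products of an $n\times n$ array with a thin matrix, and work on thin matrices. It takes $O(n^2r)$ operations.

Their penalty parameter grows geometrically, so the iterates quickly become almost feasible. Optimality is more delicate. Their bound on the objective contains a difference of two multipliers, which is small in experiments but is not proved to be small. One might hope that a better initialization, penalty schedule or subspace update would give a guarantee with $O(n^2r\,\mathrm{polylog}\,n)$ total work whenever the solution has rank at most $r$.

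We show that no such modification exists in finite precision, already at rank one. Known matrix–vector lower bounds do not settle this question. They concern products with a fixed matrix, whereas an RPCA solver multiplies by arrays that depend nonlinearly on $D$ and change in every iteration. We therefore allow arbitrary entrywise transformations and bound the information that the products must carry. Our contributions are as follows.

- Let the entries of $D$ be divided between two players in any balanced way. For infinitely many $n$, approximating a unique rank-one solution within relative error $1/2$ requires $\Omega(n^2)$ bits of communication. Hence methods of the active subspace type with word length $w$ need $\Omega(n/w)$ matrix–vector products, which amounts to $\Omega(n^3/w)$ operations with dense products.
- For a suitable division of the entries, $n^2/\mathrm{polylog}\,n$ bits are required to reach relative objective error $1/(n\,\mathrm{polylog}\,n)$ when all solutions have rank at most one. Hence, with polylogarithmic word length, no such method has a dimension-free rate $O(T^{-1-\delta})$ in the number $T$ of products, for any $\delta>0$.

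Section 2 fixes the notation. Section 3 gives the model, the constructions and the theorems, and Section 4 concludes. The proofs are in the appendices.

## 2 Summary of Notations

The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\circ$ for the entrywise product, $\otimes$ for the Kronecker product, $M^+$ for the pseudoinverse and $\sigma_2$ for the second singular value. Logarithms have base two, implied constants are absolute, and $n$ is sufficiently large. A *solution* is a minimizer of (1), and $f^o$ is the minimum value.

A matrix $Y$ *certifies* $X$ if

$$\|Y\|\le1,\quad \|Y\|_\infty\le\lambda,\quad \langle Y,X\rangle=\|X\|_*,\quad \langle Y,D-X\rangle=\lambda\|D-X\|_1. \tag{2}$$

The two inequalities give $f\ge\langle Y,D\rangle$ everywhere. So a certified $X$ is a solution, and every solution satisfies the two equalities. If $1$ is a simple singular value of $Y$ with singular vectors $u,v$, then every solution is a nonnegative multiple of $uv^T$. If $\|Y\|<1$, the only solution is zero.

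A *protocol* is an interactive procedure between two players, Alice and Bob, who have public and private randomness and unlimited computing power. Its output is determined by the transcript, which includes the public randomness. Its *cost* is the largest number of bits exchanged.

We use standard concentration inequalities (Vershynin, 2018) and the perturbation theorems of Weyl and Wedin (Stewart & Sun, 1990).

## 3 Lower Bounds and Analysis

### 3.1 Thin-Product Algorithms

**Definition 3.1** A *thin-product algorithm* with word length $w$, where $\log n\le w\le n$, maintains a record that initially contains its random seed. In one *step* it uses the record to choose functions $\varphi_{ij}$ with integer values of modulus at most $2^w$. It then appends to the record the $n$ row sums, or the $n$ column sums, of the array $(\varphi_{ij}(D_{ij}))$. Its output is an arbitrary function of the record.

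In Algorithm 1 of Liu & Yan (2012), the $(i,j)$ entries of the error matrix $E_k$ and the multiplier $Y_k$ depend only on $D_{ij}$, the penalties and the thin factors computed so far. Thus multiplying $D-E_k+Y_k/\mu_k$ by a vector, with terms rounded to $w$-bit fixed-point numbers, is one step. An iteration takes $2r+1$ steps, including the stopping test. Products spent on initialization, such as estimating $\|D\|$, count as steps too.

The model also contains ALM with Lanczos or randomized partial SVDs, Frank–Wolfe methods, and subgradient methods on the factors. It does not limit memory.

If the entries of $D$ are divided between two players, they can simulate a step by exchanging partial sums. Therefore

$$T\text{ steps give a protocol of cost }O(Tnw). \tag{3}$$

### 3.2 Recovering the Solution

Let $n=2^{k+1}+3$, and let $q=\lfloor cn\rfloor$ for a small constant $c>0$. Let $W$ consist of $q$ columns of a Hadamard matrix of order $2^k$. For $A,B\in\{0,1\}^{q\times q}$ and $\Sigma\in\{\pm1\}^{q\times q}$, put

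$$D=\begin{bmatrix}\Sigma\circ A&\Sigma\circ B\\ I&I\\ W&W\end{bmatrix}, \tag{4}$$

padded with zeros to order $n$. The last two block rows bring each pair of columns just below the point at which it enters the solution. A common entry of $A$ and $B$ pushes one pair past that point.

**Lemma 3.1** *Suppose that $A\circ B$ has exactly one nonzero entry, at $(i,j)$, and that $\|\Sigma\circ(A-B)\|<\sqrt n/2$. Then (1) has a unique solution. It has rank one, and its nonzero columns are $j$ and $q+j$.*

**Theorem 3.1** *Let $n=2^{k+1}+3$. Divide the $n^2$ positions between two players in any way that gives each at least a third. Suppose that, for every $D\in\{0,\pm1\}^{n\times n}$ whose solution $X^o$ is unique and of rank one, a protocol outputs with probability at least $2/3$ a matrix $X$ satisfying*

$$\|X-X^o\|_F\le\tfrac12\|X^o\|_F .$$

*Then its cost is $\Omega(n^2)$.*

Sending the entire input attains this bound.

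### 3.3 Approximating the Objective Value

For the data (4), the zero matrix already has relative objective error $O(n^{-2})$. So Theorem 3.1 says little about convergence rates for $f$. The next theorem allows an error that is larger by a factor of almost $n$.

**Theorem 3.2** *For every sufficiently large $n$, there is a division of the positions with the following property. Suppose that, for every integer matrix $D$ with $\|D\|_\infty\le\log^{19}n$ whose solutions all have rank at most one, a protocol outputs with probability at least $2/3$ a matrix $X$ satisfying*

$$f(X)\le\Big(1+\frac1{n\log^{21}n}\Big)f^o .$$

*Then its cost is $\Omega(n^2/\log^{86}n)$.*

We have not optimized the logarithmic exponents.

#### 3.3.1 Our Construction

We make RPCA detect one slightly longer column in the sum of two random matrices. That column is invisible in the spectrum of the sum, so the instance must prevent different columns from being combined. Zeros of $D$ will do this. To keep the relative gap large, each column is represented by a rank-one matrix spread over $n^2/\mathrm{polylog}\,n$ entries.

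Let $m$ be the largest integer with $2^mm^{14}\le n$, and set

$$p=2^m,\quad \gamma=m^{-11},\quad \rho=\frac{m^{29}}{\sqrt p},\quad \Gamma=\gamma^2\rho=\frac{m^7}{\sqrt p},\quad h=2m^8,\quad \eta=\lambda h,\quad R=m^{19}.$$

Then $n=\Theta(pm^{14})$ and $\eta=\Theta(m/\sqrt p)$.

**Step 1: a hidden column.** Alice holds $A$ and Bob holds $B$. Both are $p\times p$ standard Gaussian matrices with columns indexed by $\Omega=\{0,1\}^m$. The pairs of corresponding entries are jointly Gaussian and independent of one another. Under the law $\mathcal P_\emptyset$, every pair has correlation $-\rho$. Under $\mathcal P_a$, where $a\in\Omega$, the pairs in column $a$ have correlation zero instead.

**Step 2: a partially specified matrix.** Let $\mathcal S$ be the family of the $2m^2$ subcubes of $\Omega$ obtained by fixing one or two coordinates. Each $a$ lies in $d=m(m+1)/2$ of them. Divide $N=(2m^2+1)p$ coordinates into *groups*, one copy of $\mathbb R^p$ for each $S\in\mathcal S\cup\{\Omega\}$. Call the block $(S,T)$ *free* if $S\cap T=\emptyset$.

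Let $P_S$ be the coordinate projection of $\mathbb R^p$ onto $S$. Define three matrices:

- $Z_0$ is the $N\times p$ isometry with block $P_S/\sqrt d$ in each group $S\in\mathcal S$ and block zero in the group $\Omega$.
- $K$ is the $N\times p$ inclusion of the group $\Omega$.
- $\Lambda$ is block diagonal, with block $\frac{|S|}{d(p-|S|)}(I-P_S)$ for $S\in\mathcal S$ and block zero for $\Omega$.

With $V(G)=\gamma(KGZ_0^T+Z_0G^TK^T)$ and $\nu=\sqrt{2(1-\rho)p}$, put

$$H^A=\tfrac12(Z_0Z_0^T-\Lambda)+V(A/\nu),\qquad H^B=\tfrac12(Z_0Z_0^T-\Lambda)+V(B/\nu).$$

These matrices vanish on the free blocks, and their diagonal blocks have trace zero. Their sum is

$$H=Z_0Z_0^T-\Lambda+V(G),\qquad G=(A+B)/\nu.$$

Let $\Pi_a$ project onto the groups whose label contains $a$. No block between two such groups is free. The *score* $s_a$ is the largest eigenvalue of $H_a=\Pi_aH\Pi_a$, and $z_a$ is a corresponding unit eigenvector. Let $\mu$ be the mean of $s_a$ under $\mathcal P_a$. By translation symmetry of the cube, $\mu$ depends only on $n$.

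**Step 3: the data matrix.** Draw a public block diagonal matrix $O$ with an independent Haar orthogonal block for each group. For an $N\times N$ matrix $C$, write

$$\widehat C=\frac{1-\eta/2}{\mu}\,OCO^T .$$

Lemma 3.5 below assigns to each real $s$ with $|s|\le h/2$ a random sign matrix $\Sigma(s)$ of order $(2m+1)h$. For other $s$, let $\Sigma(s)$ be the all-ones matrix. We form $D$ from $N\times N$ *cells* of order $t=2(2m+1)h$:

- Cells in free blocks are zero.
- Diagonal cells are all-ones matrices. We call their entries *anchors*.
- Every other cell $(i,j)$ equals $R\begin{bmatrix}\Sigma^A&\Sigma^B\\ \Sigma^B&\Sigma^A\end{bmatrix}$, where $\Sigma^A=\Sigma(\widehat H^A_{ij}/\lambda)$ and $\Sigma^B=\Sigma(\widehat H^B_{ij}/\lambda)$. All these draws are independent.

Since $Nt=O(m^{11}p)$, we can pad with zeros to order $n$. Alice holds the positions of the matrices $\Sigma^A$, and Bob holds the rest. Each can generate these entries without communication.

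#### 3.3.2 Analysis

The hidden column is hard to detect, but the scores reveal it.

**Lemma 3.2** *A protocol that answers "no" with probability at least $0.6$ under $\mathcal P_\emptyset$, and "yes" with probability at least $0.6$ under every $\mathcal P_a$, has cost $\Omega(p/\rho^2)$.*

**Lemma 3.3** *We have $\mu=1+O(\gamma)$. With probability $1-o(1)$, $\|G\|\le4$ and the following statements hold uniformly in $b$. Under $\mathcal P_\emptyset$, every score satisfies $s_b=\mu-(1+o(1))\Gamma$. Under $\mathcal P_a$, this holds for $b\ne a$, while $|s_a-\mu|\le p^{-1/2}$.*

The main difficulty is that the convex problem might profit from a high-rank combination of the $p$ candidates $z_az_a^T$. The following lemma provides the dual variables that exclude this.

**Lemma 3.4** *Let $\|G\|\le4$ and $\omega=\max_as_a-\min_as_a$. There is a symmetric matrix $F$, supported on the free blocks, such that $\|F\|=O(1/m)$ and*

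$$\|(H+F)z_a-s_az_a\|=O(\omega/m^4)\quad\text{for all }a.$$

*The $p$ largest eigenvalues of $H+F$ match the scores within $O(\omega/m^4)$. The other eigenvalues have modulus $O(1/m)$.*

The $\ell_1$ loss offers only the slopes $\pm\lambda$. The next lemma represents a real slope by signs and moves almost all of the rounding error to an orthogonal subspace.

**Lemma 3.5** *There is a unit vector $g_0\in\mathbb R^{(2m+1)h}$, with $\|g_0\|_\infty\le h^{-1/2}$ and $\langle g_0,\mathbf 1\rangle^2\ge h$, such that for each $|s|\le h/2$ there is a random sign matrix*

$$\Sigma(s)=s\,g_0g_0^T+\Xi+\Upsilon$$

*satisfying*

$$\|\Xi\|=O(\sqrt m/p^2),\qquad \mathbb E\Upsilon=0,\qquad \Upsilon g_0=\Upsilon^Tg_0=0,\qquad \|\Upsilon\|=O(m\sqrt{h\log h}).$$

Lemmas 3.3–3.5 determine the behavior of (1) on our data.

**Lemma 3.6** *Each of the following holds with probability $1-o(1)$. Under $\mathcal P_\emptyset$, the only solution is zero. Under $\mathcal P_a$, every solution has rank one and $f^o\le f(0)-\sqrt p$.*

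### 3.4 Consequences for Active Subspace Methods

**Corollary 3.1** *Consider randomized thin-product algorithms with word length $w$.*

1. *The task in Theorem 3.1 has worst-case complexity $\Theta(n/w)$ steps.*
2. *The task in Theorem 3.2 requires $\Omega(n/(w\log^{86}n))$ steps.*
3. *Let $w$ be polylogarithmic and let $\delta>0$ be fixed. No algorithm guarantees, for every $T$ and every input allowed in Theorem 3.2, relative objective error $n^{o(1)}T^{-1-\delta}$ with probability $2/3$ after $T$ steps.*

Thus an active subspace method whose initialization takes $o(n/w)$ steps needs $\Omega(n/(rw))$ iterations for the first task. This holds for every rank parameter $r$, penalty schedule and tie-breaking rule. For $w=O(\log n)$, its total work with dense products is $\Omega(n^3/\log n)$.

Theorem 3.1 also applies to algorithms that read the entries in any fixed order. With $P$ passes and $S$ bits of memory, they need $PS=\Omega(n^2)$.

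### 3.5 Connections to Previous Results

Gillis & Vavasis (2018) proved NP-hardness of rank-one $\ell_1$ approximation. That problem is nonconvex, and their result does not bound the cost of (1). Under incoherence and sparsity assumptions, a planted low-rank matrix can be recovered quickly (Netrapalli et al., 2014; Cherapanamjeri et al., 2017). Our results show that, for thin-product methods, low rank of the solution cannot replace those assumptions.

Matrix–vector lower bounds are known for PCA, regression and low-rank approximation (Simchowitz et al., 2018; Braverman et al., 2020; Zhang et al., 2026). Kacham & Woodruff (2023) treat general linear measurements. These models do not permit entrywise shrinkage of the data, so they do not contain the solvers studied here. Our model permits it, at the price of bounded word length. For comparison with Corollary 3.1(3), the Lanczos method approximates a leading singular value at the rate $O(\log^2n/T^2)$ (Kuczyński & Woźniakowski, 1992).

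In two-player communication, rank-one PCA to relative error $\varepsilon$ takes $O(n)+\mathrm{poly}(1/\varepsilon)$ words (Boutsidis et al., 2016). Quadratic lower bounds are known for singularity over finite fields (Sun & Wang, 2012) and for the memory of one-pass regression (Dagan et al., 2019). Woodruff & Zhong (2016) give lower bounds for low-rank approximation when each entry is a nonlinear function of several players' inputs. In our setting, each entry is known to one player. We know of no earlier superlinear communication bound for (1) with a rank-one solution.

Several of our tools are borrowed. Theorem 3.1 rests on the disjointness bound of Razborov (1992). Lemma 3.2 combines the correlation inequality of Liu et al. (2017) and Hadar et al. (2019) with the direct sum argument of Braverman & Rao (2014). Lemma 3.4 plays the role of the chordal completion theorem of Grone et al. (1984) for a pattern that is not chordal. Lemma 3.5 uses the idea of noise shaping from quantization (Daubechies et al., 2006).

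## 4 Conclusions and Future Work

The active subspace factorization makes an iteration cheap. In the worst case, however, a finite-precision solver built from such iterations needs almost as many products as it takes to read out the whole matrix, even when the solution has rank one.

These are not lower bounds for unrestricted algorithms. For instance, a program that recognizes the form (4) can compare $A$ and $B$ directly. We leave open whether relative error $n^{-1+\delta}$ can always be reached in $n^{1-\Omega(\delta)}$ steps when the solution has rank one. A positive answer would show that the accuracy in Theorem 3.2 is also essentially optimal.

## A Proofs of Lemma 3.1 and Theorem 3.1

**Proof** (of Lemma 3.1). All matrices below are padded with zeros when necessary. Put $C=\Sigma\circ(A-B)$ and

$$\Phi=\begin{bmatrix}\Sigma_{ij}e_ie_j^T\\ I\\ W\end{bmatrix},\qquad \Psi=\begin{bmatrix}C\\ -\Sigma_{ij}e_je_i^TC\\ 0\end{bmatrix}.$$

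Then $\Phi^T\Psi=0$ and $\|\Psi\|\le\sqrt2\|C\|$. The supports of $\Phi$ and $\Psi$ are disjoint because $C_{ij}=0$. The columns of $\Phi$ are orthogonal. Column $j$ has squared norm $(n+1)/2$, and the others have squared norm $(n-1)/2$.

Obtain $\Phi'$ by multiplying column $j$ of $\Phi$ by $\sqrt{n/(n+1)}$, and define

$$Y=\lambda[\Phi'+\Psi,\ \Phi'-\Psi],\qquad X^o=\Phi e_j\,[e_j^T,\ e_j^T].$$

The singular values of $Y$ are those of $\sqrt2\lambda\Phi'$ together with those of $\sqrt2\lambda\Psi$. Exactly one equals $1$, and the others are smaller. The matrix $X^o$ is a positive multiple of the outer product of the leading singular vectors.

We have $\|Y\|_\infty\le\lambda$. On the support of $X^o$, we have $X^o=D$ and $|Y|<\lambda$ entrywise. On the rest of the support of $D$, we have $Y=\lambda D$. Hence $Y$ certifies $X^o$. By (2), every solution is a multiple of $X^o$ and agrees with $D$ wherever $|Y|<\lambda$. It therefore equals $X^o$. ∎

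**Proof** (of Theorem 3.1). Razborov (1992) proved that distinguishing disjoint subsets of an $L$-element set from subsets with exactly one common element, with any fixed error below $1/2$, costs $\Omega(L)$ bits.

Choose $i,i',j,j'$ independently and uniformly. The positions $(i,j)$ and $(i',j')$ have different owners with probability at least $4/9$. Compare both with $(i,j')$. After transposing if necessary, $(i,j)$ and $(i,j')$ have different owners with probability at least $2/9$. By symmetry, Alice owns the first and Bob the second with probability at least $1/9$. Conditioning on $j\ne j'$ only increases this probability.

By averaging, we can permute the rows and columns of (4) so that, for at least $q^2/9$ index pairs, Alice owns the position of $A_{ij}$ and Bob owns that of $B_{ij}$. Problem (1) is invariant under permutations and transposition. Place a disjointness instance on these pairs, set the other entries of $A$ and $B$ to zero, and draw $\Sigma$ publicly and uniformly. With probability $1-o(1)$, we have $\|\Sigma\circ(A-B)\|=O(\sqrt q)$, which is below $\sqrt n/2$ for small $c$.

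The players run the protocol and select the pair of columns $(j,q+j)$ on which $X$ has the largest Frobenius norm. They then check, with $O(n)$ bits, whether $A$ and $B$ intersect in column $j$.

Disjoint inputs are never accepted. Suppose that there is one intersection and the protocol succeeds. Let $x$ be the norm of the error on the correct pair, and let $y$ be its norm on any other pair. Then $x+y\le\|X^o\|_F/\sqrt2$, so $\|X^o\|_F-x>y$. By Lemma 3.1, the correct pair is selected. Thus the cost plus $O(n)$ is $\Omega(q^2)$. ∎

## B Proof of Lemma 3.2

We use the following result (Liu et al., 2017; Hadar et al., 2019). Let $(x,y)$ consist of finitely many independent pairs of uniform signs with correlation $\varrho$. Then the transcript $\mathcal T$ of any protocol satisfies

$$I(x;y)-I(x;y\mid\mathcal T)\le\varrho^2\,I(x,y;\mathcal T). \tag{5}$$

Put $\mathrm{Int}=I(\mathcal T;x\mid y)+I(\mathcal T;y\mid x)$. The left side of (5) equals $I(x,y;\mathcal T)-\mathrm{Int}$, so it is at most $\frac{\varrho^2}{1-\varrho^2}\mathrm{Int}$.

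Let $P$ be the joint law of the inputs and the transcript, and let $\bar P$ be the same law when the inputs are independent. Under $\bar P$, the inputs remain independent given $\mathcal T$. The chain rule therefore gives

$$I(x;y)=\mathrm{KL}(P\|\bar P)\ge \mathrm{KL}(P_{\mathcal T}\|\bar P_{\mathcal T})+I(x;y\mid\mathcal T).$$

Consequently,

$$\mathrm{KL}(P_{\mathcal T}\|\bar P_{\mathcal T})\le\frac{\varrho^2}{1-\varrho^2}\,\mathrm{Int}. \tag{6}$$

We may generate the Gaussian inputs from signs. For each entry, a player adds $L$ signs, divides by $\sqrt L$, adds a private standard Gaussian, and divides by $\sqrt2$. Use sign correlation $\varrho=-2\rho$, or zero in the hidden column. By the central limit theorem and the Gaussian smoothing, the resulting laws converge in total variation to $\mathcal P_\emptyset$ and $\mathcal P_a$ as $L\to\infty$. Fix a large $L$.

Order $\Omega$, and let $x_a,y_a$ be the signs for column $a$. We obtain a protocol on $(x_a,y_a)$ as follows. Draw $x_{<a}$ and $y_{>a}$ publicly. Alice draws $x_{>a}$ and Bob draws $y_{<a}$ privately from the conditional laws. They then run the given protocol. Its quantity $\mathrm{Int}$ is

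$$\mathrm{Int}_a=I(\mathcal T;x_a\mid x_{<a},y_{\ge a})+I(\mathcal T;y_a\mid x_{\le a},y_{>a}),$$

computed with all columns correlated. By independence of the columns, conditioning also on $y_{<a}$ in the first term, and on $x_{>a}$ in the second, cannot decrease them. If the cost is $C$, the chain rule yields

$$\sum_a\mathrm{Int}_a\le I(\mathcal T;x\mid y)+I(\mathcal T;y\mid x)\le2C.$$

For each $a$, the two transcript laws have total variation distance at least $0.1$. Pinsker's inequality and (6) give $\mathrm{Int}_a=\Omega(\rho^{-2})$. Summing over $a$ proves the lemma. ∎

## C Proof of Lemma 3.3

We first control all the eigenvectors together. Let $Z$ be the matrix with columns $z_a$.

**Lemma C.1** *If $\|G\|\le4$, then $s_a=1+O(\gamma)$, and the other eigenvalues of $H_a$ have modulus at most $1-1/m+4\gamma$. With suitable signs of the $z_a$, we have $\|Z-Z_0\|=O(m^{-6})$.*

**Proof** Define $\kappa_{ab}=|\{S\in\mathcal S:a,b\in S\}|/d$. The matrix $\kappa$ is positive semidefinite with unit diagonal, and $\kappa_{ab}\le1-m/d\le1-1/m$ for $a\ne b$.

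The columns of $\Pi_aZ_0$ are orthogonal, with squared norms $\kappa_{ab}$. The matrix $\Lambda$ annihilates $\Pi_aZ_0$ and $K$, and $\|\Lambda\|\le1/d$. Since $\|V(G)\|=\gamma\|G\|$, Weyl's inequality gives the eigenvalue claims.

For an $N\times p$ matrix $X$, let $\mathcal M(X)$ have columns $\Pi_aXe_a$. Its block in the group $S$ is $X_SP_S$, so $\|\mathcal M(X)\|\le2m\|X\|$. Put

$$\mathcal L_0(X)=\mathcal M(Z_0Z_0^TX),\qquad \mathcal L_1(X)=\mathcal M(V(G)X).$$

We have $Z_0^T\mathcal M(Z_0C)=\kappa\circ C$. By Schur's theorem, $\|\kappa\circ C\|\le\|C\|$. Hence every power of $\mathcal L_0$ has norm at most $2m$ with respect to the spectral norm. Also, $\mathcal L_0(Z_0)=Z_0$ and $\|\mathcal L_1\|\le8m\gamma$.

Let $j=4m^2$. Expanding according to the number of factors $\mathcal L_1$ gives

$$\|(\mathcal L_0+\mathcal L_1)^j(Z_0)-Z_0\|\le2m\big((1+16m^2\gamma)^j-1\big)=O(m^{-6}).$$

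Column $a$ of this iterate is $H_a^jZ_0e_a$. It equals $c_az_a$ plus a vector of norm at most $(1-\frac1{2m})^j\le p^{-2}$. These remainders form a matrix of norm at most $p^{-3/2}$. Choose the sign of $z_a$ so that $c_a\ge0$. The displayed bound gives $c_a=1+O(m^{-6})$, and rescaling the columns proves the claim. ∎

**Proof** (of Lemma 3.3). Under $\mathcal P_\emptyset$, the entries of $G$ are independent $\mathcal N(0,1/p)$ variables. We obtain a matrix $G'$ with the law corresponding to $\mathcal P_a$ by multiplying column $a$ by $1+\rho'=(1-\rho)^{-1/2}$. With probability $1-o(1)$, both matrices have norm at most $4$, and $\|Ge_a\|=1+o(1)$. Weyl's inequality and $\mathbb E\|G'\|=O(1)$ give $\mu=1+O(\gamma)$.

Each score is $\gamma$-Lipschitz in $G$. By symmetry, all $s_b(G)$ have the same mean $\mu_0$. Gaussian concentration and a union bound give, with probability $1-o(1)$,

$$|s_b(G)-\mu_0|\le p^{-1/2}\ \text{ for all }b,\qquad |s_a(G')-\mu|\le p^{-1/2}. \tag{7}$$

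Let $z_b$ be the eigenvector for $G$, and put $y=Z_0^Tz_b$. Lemma C.1 gives $\|y-e_b\|=o(1)$. The eigenvalue equation in the group $\Omega$ reads $s_bK^Tz_b=\gamma Gy$.

Passing from $G$ to $G'$ perturbs $H_b$ by $O(\gamma\rho)$, and the eigenvalue gap is $\Omega(1/m)$. First-order perturbation therefore gives

$$s_b(G')-s_b(G)=\frac{2\gamma^2\rho'}{s_b}\,y_a\langle Gy,Ge_a\rangle+O(m\gamma^2\rho^2)=(\mathbf 1_{b=a}+o(1))\Gamma .$$

Since $p^{-1/2}=o(\Gamma)$, the case $b=a$ and (7) show that $\mu-\mu_0=(1+o(1))\Gamma$. The remaining claims follow from (7) and the case $b\ne a$. ∎

## D Proof of Lemma 3.4

Put $E=Z\,\mathrm{diag}(s_a)-HZ$. Lemma C.1 gives $\|E\|=O(m^{-6})$. The eigenvalue equations give $E_SP_S=0$ in every group, and in particular $E_\Omega=0$. Let $s=\min_as_a$ and $\Delta=\mathrm{diag}(s_a-s)$. Then

$$C:=Z^TE-E^TZ=(Z^TZ-I)\Delta-\Delta(Z^TZ-I),\qquad \|C\|=O(\omega/m^6).$$

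We construct $F$ with $\|E-FZ\|=O(m^2)\|C\|$, starting from $F=0$.

For $S\in\mathcal S$, the block $Z_S=Z_SP_S$ is within $O(m^{-6})$ of $P_S/\sqrt d$. Thus $Z_S^+Z_S=P_S$ and $\|Z_S^+\|=O(m)$. Write

$$E_S=E_S^\perp+(Z_S^+)^TB_S,\qquad E_S^\perp=(I-Z_SZ_S^+)E_S,\qquad B_S=Z_S^TE_S.$$

*The terms $E_S^\perp$.* Partition $\Omega\setminus S$ into at most three sets $T\in\mathcal S$. For each, add $E_S^\perp P_TZ_T^+$ to block $(S,T)$ of $F$, and add its transpose to block $(T,S)$. Together these add $E_S^\perp$ to $(FZ)_S$. The transposed blocks contribute nothing, since $(E_S^\perp)^TZ_S=0$.

*The terms $B_S$.* We now have $(E-FZ)_S=(Z_S^+)^TB_S$. Call $B_S$ the *demand* at $S$. It is supported on $S\times(\Omega\setminus S)$, and $\sum_SB_S=Z^TE$.

Suppose that $S\cap T=\emptyset$ and that $M$ is supported on $S\times T$. Add $(Z_S^+)^TMZ_T^+$ to block $(S,T)$, and add its transpose to block $(T,S)$. This *move* replaces a demand $M$ at $S$ by a demand $-M^T$ at $T$.

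Split the entries $(a,b)$ of $B_S$ into at most $4m$ pieces according to:

- the first coordinate $\ell$ at which $a$ and $b$ differ;
- the value $a_\ell$;
- the first coordinate $k$, among those fixed by $S$, at which $b$ violates the definition of $S$.

A piece $M$ is obtained from $B_S$ by restricting rows and columns and then keeping the diagonal blocks defined by $a_{<\ell}=b_{<\ell}$. Hence $\|M\|\le\|B_S\|\le\|E\|$.

The values $a_\ell,b_\ell,b_k$ are constant on a piece. Move it from $S$ to $\{x:x_k=b_k,\ x_\ell=b_\ell\}$, and from there to $\{x:x_\ell=a_\ell\}$. If $a_\ell=1$, move it once more, to $\{x:x_\ell=0\}$. Consecutive subcubes on this route are disjoint, and they alternately contain the indices $a$ and $b$ of the piece. So all the moves are allowed.

Every piece ends at $\{x:x_\ell=0\}$. It arrives as $M$ if $a_\ell=0$ and as $-M^T$ otherwise. The total demand left there is therefore the restriction of $C$ to the pairs that first differ at $\ell$ and have $a_\ell=0$. This restriction has norm at most $\|C\|$. Summing over $\ell$ gives

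$$\|(H+F-sI)Z-Z\Delta\|=\|FZ-E\|=O(m^2)\|C\|=O(\omega/m^4). \tag{8}$$

We made $O(m^3)$ additions to $F$, each of norm $O(m^2)\|E\|$. Hence $\|F\|=O(1/m)$.

*The eigenvalues.* Let $U=Z(Z^TZ)^{-1/2}$ and $L=(H+F-sI)U-U\Delta$. By (8) and Lemma C.1, $\|L\|=O(\omega/m^4)$. The matrix $U^TL$ is symmetric. Subtracting the symmetric matrix

$$LU^T+UL^T-UU^TLU^T$$

from $H+F$ makes the columns of $U$ eigenvectors with eigenvalues $s_a$. The resulting matrix is within $O(1/m)$ of the rank-$p$ projection $Z_0Z_0^T$, so its other eigenvalues have modulus $O(1/m)$. The subtracted matrix has norm at most $3\|L\|$, and Weyl's inequality completes the proof. ∎

## E Proof of Lemma 3.5

Let $c=(2^{2m},\dots,2,1)^T$, $\bar c=c/\|c\|$ and $g_0=\bar c\otimes\mathbf 1_h/\sqrt h$. The stated properties of $g_0$ are immediate.

Let $e$ be the last coordinate vector, and let $y$ be a nearest integer vector to $sc/2$. The symmetric integer matrix

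$$C_0=ye^T+ey^T-\langle y,c\rangle ee^T$$

satisfies $C_0c=y$. With $P=I-\bar c\bar c^T$, the bound $\|c\|\ge p^2$ gives

$$\big\|C_0-PC_0P-\tfrac s2\,\bar c\bar c^T\big\|=O(\sqrt m/p^2).$$

Let $L$ have the rows $e_k^T-2e_{k+1}^T$. They form a basis of $c^\perp$, so $PC_0P=L^TUL$ for a real matrix $U$. Round each entry of $U$ to an adjacent integer, randomly and without bias, obtaining $\widetilde U$. Put $C=C_0-L^T\widetilde UL$.

Then $C$ is an integer matrix with mean $C_0-PC_0P$. The difference $C-\mathbb EC$ annihilates $c$ on both sides, and its entries have modulus at most $9$. In particular, $\|C\|_\infty\le h/4+10\le h/2$.

For each integer $|k|\le h/2$, there is a circulant sign matrix of order $h$ with row sum $2k$ whose other eigenvalues have modulus $O(\sqrt{h\log h})$. Indeed, choose the $h/2+k$ positive positions of the first row at random. Then apply the inequality of Hoeffding (1963) for sampling without replacement to each nonconstant Fourier coefficient.

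Replace every entry $k$ of $C$ by such a circulant with a uniformly random cyclic shift. The result is

$$\Sigma(s)=2C\otimes\frac{\mathbf 1\mathbf 1^T}{h}+\Upsilon'.$$

Given $C$, each block of $\Upsilon'$ has mean zero, annihilates $\mathbf 1$ on both sides, and has norm $O(\sqrt{h\log h})$. Taking $\Upsilon=\Upsilon'+2(C-\mathbb EC)\otimes\mathbf 1\mathbf 1^T/h$ proves the lemma. ∎

## F Proof of Lemma 3.6

We omit the padding, on which all matrices below are zero. Condition on inputs that satisfy Lemma 3.3 and $\|A\|,\|B\|=O(\sqrt p)$. Take $F$ from Lemma 3.4, and note that $\omega\le2\Gamma$. The matrix $F$ and the vectors $z_b$ do not depend on $O$.

**An approximate certificate.** With probability $1-o(1)$,

$$\text{all entries of }\widehat H^A,\ \widehat H^B,\ \widehat F\text{ and of the vectors }Oz_b\text{ are }O(\sqrt{m/p})=o(\eta). \tag{9}$$

To see this, condition on one row of $O$. An off-diagonal entry is then a linear function of a uniform point on a sphere of dimension at least $p-2$. A diagonal entry is a quadratic form of mean zero, because the diagonal blocks have trace zero. An entry of $Oz_b$ is linear in a row of $O$. All Lipschitz constants are $O(1)$, so concentration on the sphere and a union bound give (9). In particular, Lemma 3.5 applies in every cell where it is used.

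Put $g=(g_0;g_0)/\sqrt2$ and $g'=(g_0;-g_0)/\sqrt2$. Define a matrix $M$ by:

- $M=\lambda\,\mathrm{sign}(D)$ on the entries equal to $\pm R$;
- $M=0$ on the anchors;
- the cell $(i,j)$ of $M$ is $\widehat F_{ij}\,gg^T$ in the free blocks.

By (9), the entries of $M$ in free blocks are $o(\eta/h)=o(\lambda)$.

The terms $\Upsilon$ are centered and independent across cells. By the matrix Bernstein inequality, with probability $1-o(1)$ their contribution to $M$ has norm

$$O\big(\lambda m\sqrt{h\log h}\,\sqrt{Nm}\big)=o(1).$$

The term $(\widehat H^A-\widehat H^B)\otimes g'g'^T$ has norm $O(\gamma)$. The terms $\Xi$, and the omission of the diagonal cells, contribute $o(\eta)$. Thus

$$M=(\widehat H+\widehat F)\otimes gg^T+M'+M'', \tag{10}$$

where $\|M'\|=o(1)$, $\|M''\|=o(\eta)$, and $M'$ annihilates $\mathbb R^N\otimes g$ on both sides.

Any matrix supported on the anchors with entries in $[-\lambda,\lambda]$ has norm at most

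$$\lambda t=O(m\eta)=O(\Gamma/m^5). \tag{11}$$

**The case $\mathcal P_\emptyset$.** Lemmas 3.3 and 3.4 and (10) give $\|M\|\le1-\Gamma/2$. Set the anchors of $M$ to $\lambda$. By (11), the result has norm below one, and it certifies $X=0$.

**The case $\mathcal P_a$.** Let $\mathcal I$ be the set of row or column indices of $D$ that belong to groups containing $a$. Put $z=Oz_a\otimes g$. This unit vector is supported on $\mathcal I$, and $\|z\|_\infty\le p^{-1/2}$ by (9). From (10) and Lemmas 3.3, 3.4 and C.1, we obtain three facts.

1. $M_{\mathcal I\mathcal I}$ is within $o(\eta)$ of a matrix with leading singular vectors $z,z$, leading singular value $1-\eta/2+o(\eta)$, and second singular value at most $1-1/(2m)$.
2. $\sigma_2(M)\le1-\Gamma/2$.
3. $\|Mz-z\|$ and $\|M^Tz-z\|$ are $O(\Gamma/m^4)$.

We first solve a restricted problem. Over matrices supported on $\mathcal I\times\mathcal I$, minimize

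$$\psi(X)=\|X\|_*-\langle M,X\rangle+\lambda\sum_{\text{anchors}}\big(|1-X_{ij}|-1\big).$$

For such matrices, $f(X)=f(0)+\psi(X)$ whenever $\|X\|_\infty\le R$.

By fact 1, $\psi(X)\ge\frac\eta4\|X\|_*-\lambda Nt^2$. Hence a minimizer $X$ exists, and $\|X\|_*\le4Nt^2/h=O(m^{12}p)$. The trial matrix $pzz^T$ has entries at most one, so

$$\psi(X)\le p\big(1-z^TMz-\lambda\langle g,\mathbf 1\rangle^2\big)\le p\big(\eta/2+o(\eta)-2\eta\big)\le-\sqrt p. \tag{12}$$

By optimality, we can fill the anchors of $M$ with subgradients of $\lambda|\cdot|$ at $1-X_{ij}$ so that the resulting matrix $M_1$ satisfies $(M_1)_{\mathcal I\mathcal I}\in\partial\|X_{\mathcal I\mathcal I}\|_*$. Fact 1 and (11) show that $\sigma_2((M_1)_{\mathcal I\mathcal I})<1$. Since $X\ne0$, we have $X=\tau uv^T$ with $\tau>0$, where $u,v$ are the leading unit singular vectors of this submatrix. After a common sign change, Wedin's theorem gives

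$$\|u-z\|+\|v-z\|=O(m^2\eta)=O(m^3/\sqrt p)=O(\Gamma/m^4). \tag{13}$$

It follows that $\|u\|_\infty,\|v\|_\infty=O(m^3/\sqrt p)$, and hence $\|X\|_\infty=O(m^{18})<R$.

It remains to certify $X$ for the full problem. The residuals $M_1v-u$ and $M_1^Tu-v$ vanish on $\mathcal I$. By fact 3, (11) and (13), their norms are $O(\Gamma/m^4)$.

For each group $S\not\ni a$, choose a half-cube $T\ni a$ disjoint from $S$. Lemma C.1 and (13) give $\|u_T\|,\|v_T\|=\Omega(1/m)$. Subtract

$$\frac{(M_1v)_S\,v_T^T}{\|v_T\|^2}\ \text{ from block }(S,T),\qquad \frac{u_T\,(M_1^Tu)_S^T}{\|u_T\|^2}\ \text{ from block }(T,S).$$

Call the result $Y$. Since $u$ and $v$ vanish outside $\mathcal I$, we have $Yv=u$ and $Y^Tu=v$.

The corrections have total norm $O(m^2\cdot m\cdot\Gamma/m^4)=o(\Gamma)$. By fact 2 and (11), $\sigma_2(Y)<1$. Hence the singular value $1$ of $Y$ is the largest one and is simple.

The corrections lie in free blocks, where $D=X=0$. Their entries are at most $m^{O(1)}/p=o(\lambda)$, so $\|Y\|_\infty\le\lambda$. Outside the free blocks, each entry of $Y$ is a subgradient of $\lambda|\cdot|$ at the corresponding entry of $D-X$.

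Thus $Y$ certifies $X$, and every solution is a multiple of $uv^T$. By (12), $f^o\le f(0)-\sqrt p$, so zero is not a solution. ∎

## G Proofs of Theorem 3.2 and Corollary 3.1

**Proof** (of Theorem 3.2). Given the inputs of Lemma 3.2, the players generate $D$ and run the protocol. The entries of $D$ are integers of modulus at most $R\le\log^{19}n$. By Lemma 3.6, the rank promise holds with probability $1-o(1)$. Moreover,

$$f^o\le f(0)\le\lambda R(Nt)^2=O(m^{34}p^{3/2}),$$

so the permitted additive error is $O(\sqrt p/m)$.

With probability $2/3-o(1)$, the output therefore satisfies $f(X)\ge f(0)$ under $\mathcal P_\emptyset$, and $f(X)\le f(0)-\sqrt p/2$ under each $\mathcal P_a$. Both players know $X$ and $f(0)$. They distinguish the two cases with $O(\log n)$ further bits by exchanging their shares of $\lambda\|D-X\|_1$, rounded to integers and capped at $n^3$. Lemma 3.2 now gives the cost

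$$\Omega(p/\rho^2)=\Omega(p^2/m^{58})=\Omega(n^2/\log^{86}n).\qquad∎$$

**Proof** (of Corollary 3.1). The lower bounds in parts 1 and 2 follow from (3). For the upper bound in part 1, weight $\lfloor w/2\rfloor$ consecutive columns by successive powers of $3$. The row sums determine these columns by uniqueness of balanced ternary expansions. So $O(n/w)$ steps reveal $D$.

For part 3, choose $\alpha<1$ with $\alpha(1+\delta)>1$. The supposed guarantee at $T=\lceil n^\alpha\rceil$ contradicts part 2. ∎
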